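# Locally Private Sampling from a Population with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private samplers release synthetic records without a trusted curator. Their minimax theory, with or without public data, concerns a single user, who in general needs a large privacy parameter $\varepsilon$ to release an accurate sample. We determine how many users must cooperate when $\varepsilon\le1$. Each user holds a distribution on an arbitrary space, and the goal is to release $T$ samples that are jointly $\alpha$-close in total variation to independent draws from the population average $p$. If the users' distributions are at most $Hp$, and $p\le\gamma q$ for a public prior $q$, the optimal number of users is
$$H(H+T)\log(\gamma T/\alpha)/\varepsilon^2,$$
up to a squared logarithm that disappears for large $H$. The sampler is non-interactive and uses one bit per user, while the lower bound allows arbitrary interaction. For users with $m$ independent records from a $k$-ary distribution, we obtain the rate $\Theta(k^2T^2/(\alpha^2m^2\varepsilon^2))$ for $m$ up to nearly $k/\alpha$. Thus, with one record per user, one sample costs as much as learning the whole distribution, and $m$ records per user save a factor $m^2$.

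## 1 Introduction

Local differential privacy (LDP) requires users to randomize their data before anyone else sees it (Kasiviswanathan et al., 2011). Users often hold whole datasets, and the analyst often wants realistic records rather than an estimate. Husain et al. (2020) therefore modeled a user's data as a distribution and asked for a private sample from it. Park et al. (2024) found the minimax optimal samplers. Zamanlooy et al. (2025) added a public prior $q$ and found the optimal linear sampler that preserves it.

These results also show how little one user can release. On $k$ symbols, the optimal total variation error of Zamanlooy et al. is $(1-q_{\min})/(e^\varepsilon q_{\min}+1-q_{\min})$, which is at least $1-e/k$ when $\varepsilon\le1$. For continuous distributions $p\le\gamma q$, even nonlinear samplers have worst-case error $(\gamma-1)/(e^\varepsilon+\gamma-1)$ (Park et al., 2024). Accurate sampling under strong privacy must therefore combine many users.

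We determine how many, and how the answer depends on the public data and on the differences between users.

**Main Contributions**

- We characterize the number of users needed for $T$ samples (Theorem 1). Disagreement between the population and the public prior costs only $\log\gamma$. Disagreement among users costs $H(H+T)$. The size and dimension of the space play no further role.
- We give a non-interactive sampler that attains this rate up to logarithmic factors, with an error bound for every population (Theorem 2). It depends only polylogarithmically on $1/\alpha$.
- We prove a converse around every population on a finite alphabet (Theorem 3). All our lower bounds hold for fully interactive protocols.
- We find the rate, up to constants, for users with $m$ records from a $k$-ary distribution (Theorem 4).

### 1.1 Related Work

Ghoukasian et al. (2025) treat public data through the local minimax risk of a single user. Lee et al. (2026) and Asoodeh (2026) let a single user release several samples. Asoodeh shows that, for continuous $p\le\gamma q$ and fixed joint accuracy, one user can release $\varepsilon/\log\gamma+O(1)$ samples. We use the same accuracy criterion.

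In the central model, Raskhodnikova et al. (2021) showed that one $k$-ary sample needs $\Theta(k/(\alpha\varepsilon))$ records, which can be far fewer than learning needs. Cheu and Nayak (2025) consider several samples. In the local model, learning needs $\Theta(k^2/(\alpha^2\varepsilon^2))$ users (Duchi et al., 2013), and in suitable regimes $m$ records per user save a factor $m$ (Acharya et al., 2023). Acharya et al. (2020) study distributed sampling under communication constraints.

The closest algorithm is Hot PATE (Cohen et al., 2023), which aggregates distributions in the central model by coordinated sampling. It preserves, up to a constant factor, the probability of each symbol that enough users support. The idea that support among users determines what can be released appears there. Ghazi et al. (2021) use correlated sampling for user-level learning. We obtain arbitrarily small joint error in the local model, together with lower bounds.

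We borrow several tools. In rejection sampling, the accepted point is independent of its normalized acceptance variable, a fact that also underlies Li and El Gamal (2018). Our one-bit reports follow Bassily and Smith (2015). The product form of interactive transcripts is standard (Duchi and Rogers, 2019; Joseph et al., 2019), and our use of Bessel's inequality follows the Fisher information bounds of Barnes et al. (2020). The hard instances for Theorem 4 adapt those of Raskhodnikova et al. (2021).

### 1.2 Notation

Throughout, $0<\varepsilon\le1$, logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. We put
$$N=n\varepsilon^2,\qquad \kappa=\frac{e^\varepsilon-1}{e^\varepsilon+1}\in[\varepsilon/3,\varepsilon/2],$$
where $n$ is the number of users. We write $\langle\Pi,f\rangle=\int f\,d\Pi$ and $\mathsf{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$, also for signed measures. The projection of $\mathbb R$ onto $[-1,1]$ is $\operatorname{clip}$.

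## 2 Preliminaries

### 2.1 Populations

The public prior $q$ is a distribution on a measurable space $\mathcal X$. A *population* $\Pi$ is the law of a random distribution $W$ with a jointly measurable density $w=dW/dq$. Users receive independent draws from $\Pi$. The target is $p=\mathbb EW$, whose density is $r=\mathbb Ew$.

**Definition 1.** Draw $W\sim\Pi$ and then $X\sim W$. For $H,\gamma\ge1$, let
$$\delta_\Pi(H,\gamma)=\Pr[\,w(X)>Hr(X)\ \text{ or }\ r(X)>\gamma\,].$$
We write $\mathcal P(q,H,\gamma)$ for the class of populations with $\delta_\Pi(H,\gamma)=0$.

*Example 1.* Suppose the population consists of groups, each with share at least $1/H$, and members of a group hold the same distribution. Then $w\le Hr$, however different the groups are. On $k$ symbols without public data, we can always take $q$ uniform and $\gamma=k$.

### 2.2 Locally Private Samplers

**Definition 2.** An $n$-user *sampler* $\mathcal A$ is an almost surely terminating protocol with public coins and independent private coins. Users post finite messages in an adaptively chosen order, and may speak many times. The output in $\mathcal X^T$ is a function of the public coins and the messages.

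The sampler is *$\varepsilon$-LDP* if, for each value of the public coins, replacing one user's entire input changes the probability of each message sequence by a factor of at most $e^\varepsilon$. It is *$\alpha$-accurate on $\Pi$* if its output law $\mathcal A(\Pi)$ satisfies $\mathsf{TV}(\mathcal A(\Pi),p^{\otimes T})\le\alpha$.

The transcript $z$ consists of the public coins and the messages. Given the public coins, a message sequence occurs exactly when each user's private coins are consistent with it. Its probability is therefore a product over users. Dividing by its probability under fixed reference inputs gives
$$\Pr(dz\mid W_1,\dots,W_n)=\prod_{i=1}^n f_i(z,W_i)\,\mu(dz),\qquad 0<f_i(z,W)\le e^\varepsilon f_i(z,W'). \tag{1}$$
Under $\Pi$, the transcript thus has law $P_\Pi=F_\Pi\,\mu$, where
$$F_\Pi(z)=\prod_{i=1}^n\langle\Pi,f_i(z,\cdot)\rangle .$$
We use the same formulas when $\Pi$ is a signed measure. Our lower bounds use only (1).

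## 3 Main Results: Minimax Optimal Samplers

Let $n^\star$ be the least $n$ for which some $\varepsilon$-LDP sampler is $\alpha$-accurate on all of $\mathcal P(q,H,\gamma)$. Put
$$L=\log(\gamma T/\alpha),\qquad \ell=\log(HTL/\alpha).$$

### 3.1 Optimal Number of Users

**Theorem 1 (Optimal Number of Users).** *Let $H\ge16$, $\gamma\ge4$, $T\ge1$ and $0<\alpha\le10^{-3}$. For every atomless $q$,*
$$c\,\frac{H(H+T)L}{\varepsilon^2}\ \le\ n^\star\ \le\ C\ell^2\,\frac{H(H+T)L}{\varepsilon^2}.$$
*The upper bound holds for every $q$. If $T\le\sqrt H$ and $L/\alpha\le H$, the factor $\ell^2$ can be omitted.*

Up to logarithms, the first $H$ samples cost no more than one, and each further sample costs $HL/\varepsilon^2$ users. A prior that is wrong by an exponential factor is still useful. On the other hand, a prior with $p\le4q$ does not remove the cost $H^2$.

### 3.2 Optimal Mechanisms

A direct approach would run rejection sampling from $q$ with privately estimated acceptance probabilities. Estimating them to accuracy $\alpha/T$ costs an extra factor $(T/\alpha)^2$. Our sampler needs only constant accuracy.

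For a large absolute constant $A$, set $h=8H$ and
$$D=\lceil96\gamma(T+\log(4/\alpha))\rceil,\qquad R=D/\gamma,$$
$$\Lambda=\min_{u>0}\frac{2R(\cosh u-1)+Ah\ell}{u},\qquad n=\left\lceil\frac{32\Lambda^2\log(8D/\alpha)}{\kappa^2}\right\rceil .$$

**Algorithm 1.**

**Step 1.** Publicly draw independent candidates $(X_j,t_j)\sim q\otimes\mathrm U(0,\gamma]$ for $j\le D$, and independent uniform signs $\xi_{ij}$.

**Step 2.** User $i$ computes
$$v_j(w_i)=\min\{w_i(X_j)/t_j,\,h\},\qquad S_i=\sum_j\xi_{ij}v_j(w_i),$$
and sends a bit $Y_i\in\{-1,1\}$ with mean $\kappa\operatorname{clip}(S_i/\Lambda)$.

**Step 3.** The server computes $\hat s_j=\frac{\Lambda}{\kappa n}\sum_i\xi_{ij}Y_i$.

**Step 4.** It outputs $X_j$ for the first $T$ indices with $\hat s_j\in[3/2,7/2]$. If there are fewer, the output is arbitrary.

**Theorem 2 (Optimal Mechanism).** *Let $H,\gamma\ge1$ and $0<\alpha\le1/4$. Algorithm 1 is $\varepsilon$-LDP, and its number of users obeys the upper bounds in Theorem 1. For every population,*
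$$\mathsf{TV}(\mathcal A(\Pi),p^{\otimes T})\le 26\,T\,\delta_\Pi(H,\gamma)+\alpha .$$

For one sample, $n$ users can thus handle $H$ up to $\varepsilon\sqrt n$, apart from logarithms. The next result shows that this threshold is necessary around every population. Call $\Pi'$ an *erasure* of $\Pi$ if it is obtained by drawing $W\sim\Pi$ and moving at most half of each mass $W(x)$ to a new symbol $\perp$.

**Theorem 3 (Converse for Every Population).** *Let $\Pi$ be any population on a finite alphabet, let $T=1$, and let $H\ge\max\{2,8\varepsilon\sqrt n\}$. Every $n$-user $\varepsilon$-LDP sampler, even one designed for $\Pi$, has error at least $\delta_\Pi(H,\infty)^2/384$ on some erasure of $\Pi$.*

### 3.3 Users with Finite Datasets

Let $\Pi_{p,m}$ be the law of the empirical distribution of $m$ independent records from $p$.

**Corollary 1.** *Let $p\le\gamma q$ have an unknown support of at most $k$ points. Algorithm 1, run with accuracy $\alpha/2$ and $H=4+104kT/(\alpha m)$, is $\alpha$-accurate on $\Pi_{p,m}$. In particular, for every $m$, one sample needs at most $C(1+k/(\alpha m))^2\ell^2L/\varepsilon^2$ users.*

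On a known alphabet, a second round removes all logarithms.

**Theorem 4 (Finite Datasets).** *There are absolute constants $\alpha_0,c>0$ with the following property. Let $k\ge2$ and $0<\alpha\le\alpha_0$, and suppose that $m=1$ or $m\le ck/(\alpha\log^{10}(kT/\alpha))$. The least number of users for which an $\varepsilon$-LDP sampler is $\alpha$-accurate on $\Pi_{p,m}$ for all $p$ on $[k]$ is*
$$\Theta\!\left(\frac{k^2T^2}{\alpha^2m^2\varepsilon^2}\right).$$
*Two rounds suffice. For a suitable public prior $q$, the lower bound persists under the promise $p\le2q$.*

For $m=T=1$ this is the cost of learning $p$, so the central separation between sampling and learning disappears. As $m$ grows, the cost of sampling falls as $m^{-2}$, compared with the known $m^{-1}$ for learning.

We leave open the factor $\ell^2$ in general, the regime of large $\varepsilon$, and lower bounds under approximate LDP. As in ordinary rejection sampling, the work per user is linear in $\gamma$.

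## 4 Overview of Proofs

We first explain the converses and then the sampler. Complete proofs are in the appendix.

A single sample says little about $p$, so the usual reductions to testing are weak. We instead constrain how the probability of each output can vary with the population.

**Proposition 1.** *Let the population $\Pi=\sum_a\omega_a\Pi_a$ be a finite convex combination of signed measures of total mass one, with $\Delta_a=\mathsf{TV}(\Pi_a,\Pi)\le1/4$. For a sampler satisfying (1), put*
$$d_{i,a}(z)=\frac{\langle\Pi_a-\Pi,f_i(z,\cdot)\rangle}{\langle\Pi,f_i(z,\cdot)\rangle}.$$
*Then $d_{i,a}^2\le3\varepsilon^2\Delta_a^2$, each $P_{\Pi_a}$ is a probability measure, and*
$$F_\Pi\le\exp\Big(\sum_{i,a}\omega_ad_{i,a}^2\Big)\prod_aF_{\Pi_a}^{\omega_a}. \tag{2}$$
*Consequently, for every event $E$,*
$$P_\Pi(E)\le\exp\Big(3N\sum_a\omega_a\Delta_a^2\Big)\prod_aP_{\Pi_a}(E)^{\omega_a}. \tag{3}$$

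Suppose a symbol is held by a fraction $0$, $\beta$ or $2\beta$ of the users, and is then output with probability $g_0$, $g_1$ or $g_2$. Accuracy asks for the proportions $0:1:2$. But (3) gives $g_1\le e^{3N\beta^2}\sqrt{g_0g_2}$, which forces $N\gtrsim\beta^{-2}$. The bound is multiplicative, so it applies however rare the symbol is. All three converses develop this observation.

For the sampler, define the *score*
$$s(x,t)=\mathbb E\min\{w(x)/t,h\},\qquad s_j=s(X_j,t_j).$$
Within a fixed range of scores, a candidate's position is almost independent of its score.

**Proposition 2.** *Suppose $\delta=\delta_\Pi(H,\gamma)\le1/4$. There are a distribution $p_1$ with $\mathsf{TV}(p_1,p)\le2\delta$ and a randomized rule declaring a candidate $(X,t)$ "clean" such that, with $s=s(X,t)$:*

1. *given $s$ and that the candidate is clean, $X\sim p_1$;*
2. *a clean candidate has $s\in[1,4)$ and $t\le r(X)\le8t$;*
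3. *$\Pr[\text{clean},\,s\in[2,3]]\ge1/(12\gamma)$ and $\Pr[\text{not clean},\,s\in[1,4)]\le2\delta/\gamma$.*

Clipping in Step 2 is rare. The law of the reports therefore depends on the candidates essentially only through their scores. Estimation errors then change which clean candidates are selected, but do not change the law of their positions. This is why constant accuracy suffices.

## A Appendix

### A.1 Preliminary Results

We use the following form of the Chernoff bound: a binomial variable with mean at least $8(T+\log(1/\eta))$ is smaller than $T$ with probability at most $\eta$.

**Lemma 1.** *For any fixed density $w$, the sum $S=\sum_j\xi_jv_j(w)$ satisfies*
$$\mathbb E(|S|/\Lambda-1)_+\le2e^{-A\ell},$$
*where the expectation is over candidates and signs. Moreover, $\Lambda^2\le CA^2H(H+T)\ell^2$. If $T\le\sqrt H$ and $L/\alpha\le H$, then $\Lambda\le CAH$.*

*Proof.* Since $\int w\,dq=1$, we have $\Pr[v_j>y]\le1/(\gamma y)$, and so $\mathbb Ev_j^2\le2h/\gamma$. For $y\in[0,1]$ we have $\cosh(uy)-1\le y^2(\cosh u-1)$. Independence gives
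$$\mathbb Ee^{\pm uS/h}\le\exp\big(2R(\cosh u-1)/h\big).$$
Let $u$ attain the minimum defining $\Lambda$. Then $u\Lambda\ge h$, so $(|S|/\Lambda-1)_+\le e^{u(|S|-\Lambda)/h}$. The right side has expectation at most $2e^{-A\ell}$.

Taking $u=\min\{1,\sqrt{h\ell/R}\}$ shows that $\Lambda\le(A+2)\sqrt{Rh\ell}+Ah\ell$. The second claim follows from $R\le C(T+\ell)$. For the last claim take $u=\frac12\log H\ge\log2$, and use $R\le C\sqrt H$ and $\ell\le5u$. ∎

**Lemma 2.** *If $W\sim\Pi_{p,m}$, $H\ge4$, $b\ge0$ and $y=p(x)+b$, then*
$$\mathbb E\big[(W(x)+b)\mathbf 1\{W(x)+b>Hy\}\big]\le y\,e^{1-Hmy/2}.$$

*Proof.* The count $mW(x)$ has law $\mathrm{Bin}(m,p(x))$, and its size-biased law is $1+\mathrm{Bin}(m-1,p(x))$. Both are stochastically dominated by $1+\mathrm{Bin}(m,p(x))$. By the exponential Markov inequality, the left side is at most
$$y\Pr[1+\mathrm{Bin}(m,p(x))+mb>Hmy]\le y\,e^{1+(e-1)my-Hmy}.$$
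Finally, $e-1\le H/2$. ∎

### A.2 Proof of Proposition 1

Write $f_i=f_i(z,\cdot)$. By (1), the oscillation of $f_i$ is at most $(e^\varepsilon-1)\inf f_i$. Since $\Pi_a-\Pi$ has total mass zero,
$$|d_{i,a}|\le(e^\varepsilon-1)\Delta_a\le\sqrt3\,\varepsilon\Delta_a<1/2 .$$
Hence $F_{\Pi_a}=F_\Pi\prod_i(1+d_{i,a})$ is positive. Integrating (1) against $\Pi_a^{\otimes n}$ gives $\int F_{\Pi_a}d\mu=1$.

For each $i$ we have $\sum_a\omega_ad_{i,a}=0$. Since $\log(1+d)\ge d-d^2$ for $|d|\le1/2$,
$$\sum_a\omega_a\log F_{\Pi_a}\ge\log F_\Pi-\sum_{i,a}\omega_ad_{i,a}^2 .$$
This is (2). Integrating over $E$ and applying Hölder's inequality gives (3). ∎

### A.3 Proof of the Lower Bound in Theorem 1

**The populations.** Partition $\mathcal X$ into a cell $\perp$ of $q$-mass $1/2$ and $K$ cells of mass $1/(2K)$. All our densities are constant on cells, so we identify points with their cells. We let $K\to\infty$ with the other parameters fixed.

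Put $\beta=4/H\le1/4$ and $M=3\beta K/\gamma$. Draw $\theta_1,\dots,\theta_K\in\{0,1,2\}$ independently, with $\Pr[\theta_x=1]=\Pr[\theta_x=2]=1/\gamma$. Under $\Pi_\theta$, a user draws a set $B\subseteq[K]$ that contains each $x$ independently with probability $\beta\theta_x$. The user holds
$$W(x)=\frac{\mathbf 1\{x\in B\}}{2\max\{|B|,M\}},$$
with the remaining mass on $\perp$. Let $p_\theta$ be the mean.

Suppose $M\ge1$ and $\beta\sum_x\theta_x\le2M$, which holds with probability $1-o(1)$. If $\theta_x\ne0$, Jensen's inequality gives
$$p_\theta(x)\ge\frac{\beta}{2(M+1+2M)}\ge\frac{\beta}{8M},$$
so $W(x)\le1/(2M)\le Hp_\theta(x)$. Also $p_\theta(x)\le\beta/M\le\gamma q(x)$, and $W(\perp),p_\theta(\perp)\in[1/2,1]$. Thus $\Pi_\theta\in\mathcal P(q,H,\gamma)$.

**Consequences of accuracy.** Fix a sampler that is $\alpha$-accurate on this class. Let $O\subseteq[K]$ be the set of its output symbols other than $\perp$. Let $V_x$ be the event that $x\in O$ and $\theta_y\ne0$ for all $y\in O\setminus\{x\}$. This event is determined by $z$ and $\theta_{-x}$. Define
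$$Q_a=\mathbb E\sum_x\mathbf 1\{V_x,\ \theta_x=a\}.$$

Each of these sums is at most $T$, and the sum for $a=0$ is at most one. For exact draws from $p_\theta^{\otimes T}$, the sum for $a=0$ vanishes and the sum for $a=1$ has mean $T/6+o(1)$. Indeed, the law of large numbers gives $\mathbb E\,p_\theta(\{x:\theta_x=1\})\to1/6$, and repeated symbols in $[K]$ have vanishing probability. For large $K$, accuracy therefore implies
$$Q_0\le2\alpha,\qquad Q_1\ge T/8,\qquad Q_2\le T. \tag{4}$$

**Consequences of privacy.** Suppose $\theta_x=1$, and let $F_{x,a}$ be the transcript density after resetting $\theta_x$ to $a$. The population is affine in $\theta_x$, and a unit change moves it by at most $\beta$ in total variation. Proposition 1 gives
$$F_{x,1}\le e^{c_x}\sqrt{F_{x,0}F_{x,2}},\qquad c_x=\sum_id_{i,x}^2\le3N\beta^2,$$
where
$$d_{i,x}=\beta\,\frac{\mathbb E[f_i\mid x\in B]-\mathbb E[f_i\mid x\notin B]}{\mathbb Ef_i}.$$
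These expectations are over $B$, with $\theta$ and $z$ fixed.

The variables $(\mathbf 1\{x\in B\}-\beta)/\sqrt{\beta(1-\beta)}$ with $\theta_x=1$ are centered and orthonormal. By Bessel's inequality,
$$\sum_{x:\theta_x=1}d_{i,x}^2\le\frac{\beta}{1-\beta}\cdot\frac{\operatorname{Var}f_i}{(\mathbb Ef_i)^2}\le\frac{4\beta}{3}\cdot\frac{(e^\varepsilon-1)^2}{4}\le\beta\varepsilon^2 .$$
Hence $\sum_{x:\theta_x=1}c_x\le N\beta$ for every $\theta$ and $z$. Put $c_*=\min\{3N\beta^2,16N\beta/T\}$. At most $T/16$ symbols with $\theta_x=1$ have $c_x>c_*$.

**Conclusion.** By (4), the Cauchy–Schwarz inequality and $\Pr[\theta_x=0]\ge1/2$,
$$\begin{aligned}
\frac T{16}&\le\sum_x\Pr[V_x,\ \theta_x=1,\ c_x\le c_*]\\
&\le\frac{e^{c_*}}{\gamma}\sum_x\mathbb E_{\theta_{-x}}\int_{V_x}\sqrt{F_{x,0}F_{x,2}}\,d\mu\\
&\le\frac{e^{c_*}}\gamma\sqrt{2Q_0\cdot\gamma Q_2}\ \le\ e^{c_*}\sqrt{4\alpha T/\gamma}.
\end{aligned}$$
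Thus $2c_*\ge L-\log1024\ge L/7$, since $e^L\ge4000$. It follows that $N\ge cL\max\{H^2,HT\}$. ∎

### A.4 Proof of Proposition 2

Let
$$r_0(x)=\mathbb E[w(x)\mathbf 1\{w(x)\le Hr(x)\}]\,\mathbf 1\{r(x)\le\gamma\},\qquad G=\{x:r_0(x)\ge r(x)/2>0\}.$$
Then $\int r_0\,dq=1-\delta$, and $r_0\le r-r_0$ outside $G$. So $\int_Gr_0\,dq=1-\delta'$ for some $\delta'\le2\delta$. Let $p_1$ have density $r_0\mathbf 1_G/(1-\delta')$. Since $p\ge(1-\delta')p_1$, we have $\mathsf{TV}(p_1,p)\le\delta'$.

Fix $x\in G$. The function $t\mapsto s(x,t)$ is continuous, nonincreasing and at most $r(x)/t$. Let $y\in[1,4]$. At $t=r_0(x)/y\ge r(x)/8$ we have $ht\ge Hr(x)$, so $s(x,t)\ge r_0(x)/t=y$. Therefore $\tau(y)=\max\{t:s(x,t)\ge y\}$ exists, and
$$r_0(x)/y\le\tau(y)\le r(x)/y\le\gamma. \tag{5}$$

By continuity, $y\tau(y)=\mathbb E\min\{w(x),h\tau(y)\}$, which is nonincreasing in $y$. For $1\le y<y'\le4$, the set $\{t:y\le s(x,t)<y'\}$ thus has length
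$$\tau(y)-\tau(y')\ge y'\tau(y')\Big(\frac1y-\frac1{y'}\Big)\ge r_0(x)\Big(\frac1y-\frac1{y'}\Big).$$
Consequently the law $\nu$ of $(X,s)$ dominates the product measure
$$\nu_1(dx,ds)=\frac{1-\delta'}\gamma\,p_1(dx)\,\mathbf 1_{[1,4)}(s)\frac{ds}{s^2}.$$

Declare the candidate clean with probability $\frac{d\nu_1}{d\nu}(X,s)$. This gives claim 1. A clean candidate has $X\in G$ and $\tau(4)<t\le\tau(1)$, so (5) gives claim 2.

For claim 3, note that $\nu_1(s\in[2,3])=(1-\delta')/(6\gamma)\ge1/(12\gamma)$. Also $\Pr[s\ge1]\le\Pr[t\le r(X)]\le1/\gamma$, and (5) gives $\Pr[s\ge4]\ge(1-\delta')/(4\gamma)$. Since $\Pr[\text{clean}]=3(1-\delta')/(4\gamma)$, the remaining mass with $s\in[1,4)$ is at most $\delta'/\gamma$. ∎

### A.5 Proof of Theorem 2 and the Upper Bound in Theorem 1

Each value of a user's bit has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$, and the ratio of these is $e^\varepsilon$. This proves privacy. Lemma 1 and $\log(8D/\alpha)\le CL$ give the bounds on $n$.

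For accuracy we may assume $\delta=\delta_\Pi(H,\gamma)\le1/4$. Mark the candidates independently as in Proposition 2, and put $\rho=2e^{-A\ell}$.

**An ideal experiment.** Given the candidates and signs, the reports are independent with means $\kappa\,\mathbb E_w\operatorname{clip}(S_i/\Lambda)$. In the *ideal experiment*, replace these means by
$$\kappa\operatorname{clip}(\mathbb E_wS_i/\Lambda)=\kappa\operatorname{clip}\Big(\sum_j\xi_{ij}s_j/\Lambda\Big).$$
Since $\operatorname{clip}$ is 1-Lipschitz and fixes $[-1,1]$,
$$\big|\mathbb E_w\operatorname{clip}(S_i/\Lambda)-\operatorname{clip}(\mathbb E_wS_i/\Lambda)\big|\le\mathbb E_w(|S_i|/\Lambda-1)_+ .$$
For $y,y'\in[-1,1]$, the KL divergence between bits with means $\kappa y$ and $\kappa y'$ is at most $\kappa^2(y-y')^2/(1-\kappa^2)\le3\kappa^2|y-y'|$. By Lemma 1, the chain rule and Pinsker's inequality, the two joint laws of candidates, marks, signs and reports are within total variation $\sqrt{2n\kappa^2\rho}$.

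**Estimation.** Work in the ideal experiment and condition on the candidates. Since $\mathbb E_\xi[\xi_{ij}\sum_{j'}\xi_{ij'}s_{j'}]=s_j$, Jensen's inequality gives, for all $j$,
$$|\mathbb E\hat s_j-s_j|\le\Lambda\,\mathbb E_{\xi,w}(|S_1|/\Lambda-1)_+ .$$
By Lemma 1 and Markov's inequality, the right side is below $1/4$ except with probability $4\Lambda\rho$ over the candidates. Hoeffding's inequality gives
$$\Pr[\,|\hat s_j-\mathbb E\hat s_j|>1/4\,]\le2e^{-n\kappa^2/(32\Lambda^2)}\le\alpha/(4D).$$
So $|\hat s_j-s_j|<1/2$ for all $j$, except with probability $4\Lambda\rho+\alpha/4$.

**Selection.** Call a candidate *sure* if it is clean and $s_j\in[2,3]$. Call it *stray* if it is not clean and $s_j\in[1,4)$. When all estimation errors are below $1/2$, every sure candidate passes the test in Step 4, and every candidate that passes is clean or stray.

By Proposition 2 and the Chernoff bound, there are at least $T$ sure candidates except with probability $\alpha/4$. In an infinite list, the expected number of stray candidates before the $T$-th sure one is $T\Pr[\text{stray}]/\Pr[\text{sure}]\le24T\delta$. Let $\mathcal E$ be the event that $T$ candidates are selected and all are clean. In the ideal experiment,
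$$\Pr[\mathcal E^c]\le24T\delta+\alpha/2+4\Lambda\rho .$$

**The output law.** Condition on all marks, scores, signs and reports. These determine $\mathcal E$ and the selected indices. The ideal reports depend on the candidates only through their scores, so the positions of the clean candidates remain independent with law $p_1$. On $\mathcal E$, the output therefore has law exactly $p_1^{\otimes T}$, which is within $2T\delta$ of $p^{\otimes T}$.

Finally, Lemma 1 gives $\Lambda^2\le n\kappa^2\le CA^2e^{4\ell}$. Since $\ell\ge1$, a large absolute constant $A$ ensures
$$4\Lambda\rho+\sqrt{2n\kappa^2\rho}\le e^{-\ell}/2\le\alpha/2 .$$
Adding the errors gives $26T\delta+\alpha$. The upper bound in Theorem 1 is the case $\delta=0$. ∎

The proof also shows that, in the real experiment, with probability at least $1-24T\delta-\alpha$,
$$T\text{ candidates are selected, and each satisfies }t_j\le r(X_j)\le8t_j. \tag{6}$$

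### A.6 Proof of Theorem 3

Ignore symbols with $p(x)=0$. Define
$$B_x=\{W(x)>Hp(x)\},\qquad y_x=\mathbb E[W(x)\mathbf 1_{B_x}]/p(x)\in[0,1].$$
Then $\Pr[B_x]\le y_x/H$ and $\sum_xp(x)y_x=\delta_\Pi(H,\infty)$.

For $\theta\in\{0,1,2\}^{\mathcal X}$, define an erasure $\Pi_\theta$ as follows. For each $x$ such that $B_x$ holds, the user independently moves half of $W(x)$ to $\perp$ with probability $\theta_x/2$.

Fix $x$ and $\theta_{-x}$. When $\theta_x=a$, the target probability of $x$ is $u_a=p(x)(1-ay_x/4)$. Let $g_a$ be the probability that the sampler outputs $x$, and put $e_a=|g_a-u_a|$.

The population is affine in $\theta_x$, and a unit change moves it by at most $y_x/(2H)\le1/4$. By (3) and $N\le H^2/64$,
$$\sqrt{g_0g_2}\ge g_1e^{-y_x^2/64}\ge u_1-p(x)y_x^2/64-e_1 .$$
With $\lambda=\sqrt{u_0/u_2}\in[1,\sqrt2]$, we also have
$$\sqrt{g_0g_2}\le\tfrac12(g_0/\lambda+\lambda g_2)\le\sqrt{u_0u_2}+e_0+e_2\le u_1-p(x)y_x^2/32+e_0+e_2 .$$
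The last step uses $u_0u_2=u_1^2-(p(x)y_x/4)^2$ and $u_1\le p(x)$.

Hence $e_0+e_1+e_2\ge p(x)y_x^2/64$. For uniform $\theta$, the mean total variation error is at least
$$\frac1{384}\sum_xp(x)y_x^2\ge\frac{\delta_\Pi(H,\infty)^2}{384},$$
by Jensen's inequality. ∎

### A.7 Proof of Corollary 1

For $y\ge0$ we have $ye^{1-Hmy/2}\le2/(Hm)$. Summing Lemma 2 with $b=0$ over the support gives $\delta_{\Pi_{p,m}}(H,\gamma)\le2k/(Hm)\le\alpha/(52T)$. Now apply Theorem 2. ∎

### A.8 Proof of Theorem 4

A user can order the records uniformly at random, so we may treat each input as a draw from $p^{\otimes m}$.

#### Lower bound

Set
$$K_0=18\cdot16^4,\qquad\zeta=\frac{K_0\alpha}{k-1},\qquad\sigma=\zeta/T,\qquad\lambda=m\sigma,\qquad\eta=4\lambda^2 .$$
For small $\alpha_0$ and $c$, either assumption on $m$ makes $\lambda^2\log(k/\alpha)$ as small as we wish. We may thus assume $K_0\alpha\le1/4$, $\lambda\le1/4$ and $\zeta^{-\eta}\le2$.

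For $\theta\in\{0,1,2\}^{k-1}$, let $p_\theta(x)=\theta_x\sigma$ for $x<k$, with the remaining mass on $k$. Then $p_\theta(k)\ge1-1/(2T)$, and $p_\theta\le2q$ for $q=p_{(1,\dots,1)}$.

Let $E_x$ be the event that the first output symbol different from $k$ is $x$. These events are disjoint. Under $p_\theta^{\otimes T}$, the probability of $E_x$ is
$$\theta_x\sigma\sum_{j=0}^{T-1}p_\theta(k)^j\in[\theta_x\zeta/2,\ \theta_x\zeta].$$
For each $\theta$, the sampler's absolute errors on these events sum to at most $2\alpha$. Let $\bar g_a$ be its probability of $E_x$, averaged over uniform $x$ and uniform $\theta$ with $\theta_x=a$. The corresponding average error is at most $6\alpha/(k-1)=6\zeta/K_0$. Thus
$$\bar g_0\le6\zeta/K_0,\qquad\bar g_1\ge\zeta/4,\qquad\bar g_2\le3\zeta .$$

Fix $x$ and $\theta_{-x}$, and write $\Pi_a=p_\theta^{\otimes m}$ for $\theta_x=a\in[0,2]$. Both $\Pi_0$ and $\Pi_2$ are within total variation $\lambda$ of $\Pi_1$. The path is not affine, but its second derivative has $\ell_1$ norm at most $m^2(2\sigma)^2$. So $\bar\Pi=(\Pi_0+\Pi_2)/2$ satisfies $\mathsf{TV}(\bar\Pi,\Pi_1)\le\lambda^2$. Define the signed measure
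$$\Pi_*=\Pi_1+\frac{1-\eta}\eta(\Pi_1-\bar\Pi).$$
Then $\Pi_1=(1-\eta)\bar\Pi+\eta\Pi_*$ and $\mathsf{TV}(\Pi_*,\Pi_1)\le1/4$. By (3) and $P_{\Pi_*}(E_x)\le1$,
$$P_{\Pi_1}(E_x)\le e^{4N\lambda^2}\big(P_{\Pi_0}(E_x)P_{\Pi_2}(E_x)\big)^{(1-\eta)/2}.$$
The right side is concave in the two probabilities. Averaging gives
$$\frac\zeta4\le e^{4N\lambda^2}\Big(\frac{18\zeta^2}{K_0}\Big)^{(1-\eta)/2}\le e^{4N\lambda^2}\,\frac{2\zeta}{16}.$$
Hence $N\ge(\log2)/(4\lambda^2)$, which is the claimed bound.

#### Upper bound for $m=1$

A user with record $x$ sends a bit $Y_i$ with mean $\kappa\xi_{ix}$, for public uniform signs $\xi_{ix}$. Then $(\kappa n)^{-1}\sum_i\xi_{ix}Y_i$ is unbiased for $p(x)$, with standard deviation at most $1/(\kappa\sqrt n)$. Project this estimate onto the simplex in $\ell_1$ and draw $T$ samples from it. The error is at most $Tk/(\kappa\sqrt n)$.

#### Upper bound for general $m$

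We add a little mass to every symbol, sample with Algorithm 1, and remove the added mass by rejection. Take $q$ uniform and $\gamma=k$, so that $L=\log(kT/\alpha)$. Now set
$$\sigma=\frac\alpha{kT},\quad\lambda=m\sigma,\quad b=L^3\sigma,\quad Z=1+kb,\quad T'=\lceil8Z(T+\log(1/\alpha))\rceil .$$
Then $T'\le CTL^4$, and the assumption on $m$ reads $T\lambda\le cL^{-10}$. It suffices to reach error $O(\alpha)$ with $O(1/(\lambda\varepsilon)^2)$ users, and then rescale $\alpha$.

**Round 1.** Each user replaces $W$ by $(W+b)/Z$, whose mean is $p'=(p+b)/Z$. Run Algorithm 1 for $T'$ samples with
$$H=\frac{C_1L}{mb}=\frac{C_1}{L^2\lambda}.$$
For small $c$, we have $\max\{4,T'\}\le H\le C_1e^L$. By Lemma 2, the padded population has $\delta\le e^{1-C_1L/2}$, so $26T'\delta\le\alpha$ for a large absolute constant $C_1$. Both logarithms in Theorem 2 are $O(L)$. The round therefore uses $O(H^2L^3/\varepsilon^2)=O(1/(\lambda\varepsilon)^2)$ users.

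The resulting proposals $X_1,\dots,X_{T'}$ have law within $2\alpha$ of $p'^{\otimes T'}$. For each proposed symbol $x$, let $y_x=Zt/k$, where $t$ is the threshold of its first selected occurrence. By (6), with probability at least $1-2\alpha$, all proposed symbols satisfy
$$y_x\le p(x)+b\le8y_x. \tag{7}$$

**Round 2.** Take $\lceil(\kappa\lambda)^{-2}\rceil$ fresh users. Each user independently keeps each record equal to a proposed symbol $x$ with probability $\omega_x=\min\{1,b/(8y_x)\}$, and discards all other records. If the first kept record is $x$, the user sends a bit with mean $\kappa\xi_{ix}$, using fresh public signs. If nothing is kept, the bit is uniform. Every user in either round sends one bit with mean in $[-\kappa,\kappa]$, so the protocol is $\varepsilon$-LDP.

As for $m=1$, the server obtains an unbiased estimate $\hat\pi_x$, with standard deviation at most $\lambda$, of the probability $\pi_x$ that the first kept record is $x$. It sets
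$$u_x=\max\{\hat\pi_x/(m\omega_x)+b,\ b,\ y_x\}.$$
It draws independent $U_j\sim\mathrm U[0,1]$, rejects $X_j$ if $U_j<b/u_{X_j}$, and outputs the first $T$ survivors. If either round yields too few points, the output is arbitrary.

**Error of one decision.** Condition on a first round satisfying (7). Then
$$\frac{b}{8(p(x)+b)}\le\omega_x\le\frac b{p(x)+b}.$$
Put $P=\sum_x\omega_xp(x)\le T'b$, the sum being over proposed symbols. We have $\pi_x=\omega_xp(x)\sum_{j=0}^{m-1}(1-P)^j$. For small $c$,
$$0\le m\omega_xp(x)-\pi_x\le T'(mb)^2\le CTL^{10}\lambda^2\le\lambda .$$
Since $p(x)+b\ge\max\{b,y_x\}$, taking the maximum in $u_x$ does not increase the error. Hence
$$\mathbb E|u_x-p(x)-b|\le\frac{2\lambda}{m\omega_x}\le\frac{16\sigma(p(x)+b)}b .$$
Using $u_x\ge(p(x)+b)/8$, we conclude that
$$\mathbb E\Big|\frac b{u_x}-\frac b{p(x)+b}\Big|\le\frac{128\sigma}{p(x)+b}. \tag{8}$$

**Total error.** Compare with the exact rule that rejects $X_j$ if $U_j<b/(p(X_j)+b)$. Let $J\le T'$ be the number of proposals that this rule examines. On independent proposals from $p'$, it accepts each with probability $1/Z$, and the accepted symbols are independent with law $p$. In that case $\mathbb EJ\le TZ$, and it runs out of proposals with probability at most $\alpha$. On the actual proposals, its error is therefore at most $3\alpha$.

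The event $J\ge j$ depends only on earlier proposals and earlier $U$'s. By (8), given a first round satisfying (7), the two rules disagree by time $J$ with probability at most
$$\Phi=\sum_{j\le T'}\Pr[J\ge j\mid X_1,\dots,X_{j-1}]\,\frac{128\sigma}{p(X_j)+b}.$$
For independent proposals, $\mathbb E\Phi=\mathbb EJ\cdot128k\sigma/Z\le128\alpha$. For the actual proposals, it follows that $\mathbb E\min\{1,\Phi\}\le130\alpha$. Adding the error of the exact rule and the probability that (7) fails, the total error is at most $135\alpha$. ∎
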